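# Core Vector Machines Without a Cache: Deterministic L2-SVM Training in $\tilde O(m/\varepsilon)$ Time and $O(1/\varepsilon)$ Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The core vector machine (CVM) trains an L2-SVM on $m$ patterns by finding a $(1+\varepsilon)$-approximate minimum enclosing ball (MEB) in feature space. When kernel evaluations have unit cost and the read-only training set is not counted as memory, it takes $O(m/\varepsilon^2+1/\varepsilon^4)$ time and $O(1/\varepsilon^2)$ space. Frank-Wolfe methods have since reduced the time to $O(m/\varepsilon)$, but only by caching a number for every pattern. Without this cache, their time is still of order $m/\varepsilon^2$. We show that the cache can be removed. In the same cost model, and for every positive semidefinite kernel, we give a *deterministic* algorithm that finds a $(1+\varepsilon)$-approximate MEB in $O(m\varepsilon^{-1}\log^5(1/\varepsilon))$ worst-case time and $O(1/\varepsilon)$ space. Neither bound contains a factor of $\log m$. For kernels with constant diagonal, it solves the one-class and two-class L2-SVMs with the approximation ratio of the CVM, for every value of the regularization parameter. We also show that, for small $\varepsilon$ and $m\ge1/\varepsilon$, even a randomized MEB algorithm needs $\Omega(m/\varepsilon)$ black-box kernel evaluations.

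**Keywords:** kernel methods, minimum enclosing ball, core set, deterministic algorithm, time-space tradeoff

## 1. Introduction

Training a support vector machine (SVM) with a nonlinear kernel means solving a quadratic program with one variable for each of the $m$ training patterns. On very large data sets, the kernel matrix can be neither computed nor stored, and the patterns themselves may have to stay outside the main memory. One then wants a method whose time is linear in $m$ and whose working memory does not grow with $m$.

The core vector machine (CVM) of Tsang et al. (2005) has both properties. It views the L2-SVM as a minimum enclosing ball (MEB) problem and, following Bădoiu and Clarkson (2008), repeatedly adds the pattern furthest from the current center to a core set. It is deterministic, has approximation ratio $(1+\varepsilon)^2$, and takes $O(m/\varepsilon^2+1/\varepsilon^4)$ time and $O(1/\varepsilon^2)$ space.

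Later work replaced the inner quadratic programs by Frank-Wolfe steps (Yıldırım, 2008; Gärtner and Jaggi, 2009; Clarkson, 2010). What remains is the cost of $O(1/\varepsilon)$ furthest-point searches. Since the center is a combination of $O(1/\varepsilon)$ patterns, computing all distances afresh in each search takes $O(m/\varepsilon^2)$ time overall. Alternatively, one can cache the $m$ distances and update each with one kernel evaluation per step (see, e.g., Frandi et al., 2014). The time drops to $O(m/\varepsilon)$, but the space is now proportional to $m$.

Another approach, also used by Tsang et al. (2005), is to search only a random sample of fixed size. This makes the time independent of $m$. However, as Section 6 shows, no method with such a running time can retain the approximation guarantee on all inputs.

Our starting point is that a search need not compute distances. It only has to confirm that each pattern lies below a threshold, and the earlier searches have already confirmed many such inequalities. To clear a pattern, it is enough to find one earlier search in which it was at least as close to the threshold as it is now. This comparison involves only the core vectors added in between. Moreover, most comparisons can be settled at low accuracy. For these we use short *ordered sketches*, which exploit the position of a pattern in the training set and are accurate on every pattern, however large $m$ is.

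The result is a deterministic algorithm that has the space complexity of the uncached method and, up to a power of $\log(1/\varepsilon)$, the time complexity of the cached one (Table 1). To our knowledge, the best previous time bound for a deterministic kernel MEB algorithm with space independent of $m$ was $O(m/\varepsilon^2)$.

| method | time | space |
|---|---|---|
| CVM | $O(m/\varepsilon^2+1/\varepsilon^4)$ | $O(1/\varepsilon^2)$ |
| Frank-Wolfe, distances recomputed | $O(m/\varepsilon^2)$ | $O(1/\varepsilon)$ |
| Frank-Wolfe, distances cached | $O(m/\varepsilon)$ | $O(m)$ |
| **Theorem 1** | $O(m\varepsilon^{-1}\log^5(1/\varepsilon))$ | $O(1/\varepsilon)$ |
| lower bound ($\varepsilon\le1/6$, $m\ge1/\varepsilon$) | $\Omega(m/\varepsilon)$ | $\Omega(1/\varepsilon)$ for the output |

Table 1: Deterministic algorithms for the kernel MEB problem, with unit-cost black-box kernel evaluations.

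Section 2 defines the problem and states the main theorem. Section 3 develops the search procedure, and Section 4 uses it to compute the ball. Related work is reviewed in Section 5, lower bounds are proved in Section 6, and Section 7 concludes.

## 2. The Kernel MEB Problem

### 2.1 Approximate Balls

Let $k$ be a positive semidefinite kernel, with feature vectors $\varphi_i=\varphi(\mathbf x_i)$ and kernel matrix $\mathbf K$. Let $r^*$ be the radius of the smallest ball containing $\varphi_1,\dots,\varphi_m$. A probability vector $\alpha$ defines a center and a radius by

$$c(\alpha)=\sum_i\alpha_i\varphi_i,\qquad R(\alpha)^2=\sum_i\alpha_i\|\varphi_i-c(\alpha)\|^2=\alpha'\mathrm{diag}(\mathbf K)-\alpha'\mathbf K\alpha .$$

The mean minimizes the weighted sum of squared distances, so $R(\alpha)\le r^*$. We call $\alpha$ an *$\varepsilon$-solution* if

$$\|\varphi_i-c(\alpha)\|\le(1+\varepsilon)R(\alpha),\qquad i=1,\dots,m. \tag{1}$$

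In that case, $R(\alpha)\le r^*\le(1+\varepsilon)R(\alpha)$.

As in Tsang et al. (2005), a kernel evaluation takes constant time, and the training set is not counted as working space. It is read-only and has a fixed order. One word holds a number, an index or a pattern. Arithmetic operations, comparisons and rounding down take constant time. We only round numbers of magnitude $O(\varepsilon^{-1}\log(1/\varepsilon))$.

**Theorem 1.** *For every positive semidefinite kernel and every $0<\varepsilon\le1/2$, an $\varepsilon$-solution with $O(1/\varepsilon)$ nonzero entries can be computed deterministically, in the model above, in*

$$O\!\left(\frac m\varepsilon\log^5\frac1\varepsilon\right)\ \text{time and}\quad O\!\left(\frac1\varepsilon\right)\ \text{space}.$$

*The training set is read in $O(1/\varepsilon)$ sequential passes. All hidden constants are absolute.*

### 2.2 Consequences for the L2-SVM

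For labels $y_i\in\{-1,1\}$, the two-class L2-SVM is

$$p^*=\min_{\mathbf w,b,\rho,\xi}\ \|\mathbf w\|^2+b^2-2\rho+C\sum_i\xi_i^2\quad:\quad y_i(\langle\mathbf w,\varphi_i\rangle+b)\ge\rho-\xi_i .$$

By duality, $p^*=-\min_\alpha\alpha'\tilde{\mathbf K}\alpha$ over probability vectors $\alpha$, where $\tilde K_{ij}=y_iy_j(K_{ij}+1)+\delta_{ij}/C$. The one-class L2-SVM has the same dual with $\tilde{\mathbf K}=\mathbf K+\mathbf I/C$. If $k(\mathbf x,\mathbf x)$ is constant, then $\tilde{\mathbf K}$ has a constant diagonal $\tilde\kappa$, and its MEB has squared radius $p^*+\tilde\kappa$ (Tsang et al., 2005, Section 3.2).

**Corollary 2.** *Suppose that $k(\mathbf x,\mathbf x)$ is constant. For either L2-SVM and any $C>0$, one can compute, within the bounds of Theorem 1, a dual feasible $\alpha$ such that $\rho=\alpha'\tilde{\mathbf K}\alpha$ and $R^2=\tilde\kappa-\rho$ satisfy*

$$R^2\le p^*+\tilde\kappa\le(1+\varepsilon)^2R^2,\qquad (\tilde{\mathbf K}\alpha)_i\ge\rho-\left(\varepsilon+\frac{\varepsilon^2}2\right)R^2\quad\text{for all }i.$$

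*Proof.* Apply Theorem 1 to $\tilde{\mathbf K}$. The first claim is $R\le r^*\le(1+\varepsilon)R$. The squared distance from pattern $i$ to the center is $\tilde\kappa+\rho-2(\tilde{\mathbf K}\alpha)_i$, so the second is a rearrangement of (1). ∎

These are the approximation ratio and the relaxed margin condition proved for the CVM. As with other Frank-Wolfe methods, the center need not be the exact MEB center of the selected patterns.

## 3. Furthest-Point Searches Without a Cache

We first study the searches on their own. Let $u_1,\dots,u_m$ be fixed vectors of norm at most one in a Hilbert space. In round $t=1,\dots,T$, we receive a vector $v_t$ of norm at most one, which may depend on our earlier answers. Each vector is described by $O(1)$ words, and the inner product of any two of them takes constant time. Define the scores

$$S_t(i)=\langle v_1+\dots+v_t,\,u_i\rangle,\qquad \bar S_t=\max_iS_t(i).$$

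**Theorem 3.** *In this setting, a deterministic algorithm can return in every round $t$ an index $i_t$ with $S_t(i_t)\ge\bar S_t-2$, using $O(mT\log^5(2T))$ total time and $O(T)$ space. It makes at most two passes over the $u_i$ per round.*

If $m<T$, we can afford to store all the scores. We therefore assume $m\ge T$ in the rest of this section.

### 3.1 Ordered Sketches

The first ingredient evaluates a sum of $n$ inner products to accuracy $g$ in $O(n/g)$ time.

**Lemma 4.** *Let $V$ be a sum of $n$ of the vectors $v_s$, where $n$ is a power of two. In one pass, $O(mn+n^2)$ time and $O(n)$ space, one can build a sketch for every power of two $g$ with $1\le g\le n$. The sketch for $g$ occupies $O(n/g)$ words. Given $i$ and $u_i$, it returns $\langle V,u_i\rangle$ with error at most $g$, in $O(n/g)$ time.*

*Proof.* Number the summands $v_1,\dots,v_n$ and put $d_s=V/n-v_s$. These vectors have mean zero and mean squared norm at most one. Thus, for any vector $E$, the average of $\|E+d_s\|^2$ over $s$ is at most $\|E\|^2+1$. Choose $s_1,\dots,s_n$ in turn, with repetitions allowed, so that $s_r$ minimizes $\|d_{s_1}+\dots+d_{s_r}\|^2$. This minimum is at most $r$. Keeping the inner products of the running sum with all the $d_s$, we can make these choices in $O(n^2)$ time and $O(n)$ space.

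For a given $g$, initialize $H=g\sum_{r\le n/g}v_{s_r}$. Then

$$\|V-H\|^2=g^2\Big\|\sum_{r\le n/g}d_{s_r}\Big\|^2\le ng. \tag{2}$$

Now scan $i=1,\dots,m$ and compute $e_i=\langle V-H,u_i\rangle$. If $|e_i|>g$, store the *correction* $(i,u_i,e_i)$ and replace $H$ by $H+e_iu_i$. Since

$$\|V-H-e_iu_i\|^2=\|V-H\|^2-2e_i^2+e_i^2\|u_i\|^2<\|V-H\|^2-g^2,$$

(2) allows at most $n/g$ corrections. The sketch consists of the initial terms and the corrections.

To answer a query $i$, take the initial terms and only those corrections whose index is *smaller than $i$*. They sum to the vector $H$ that was current when the scan reached $i$. If $i$ caused no correction, return $\langle H,u_i\rangle$, whose error is $|e_i|\le g$. Otherwise return $\langle H,u_i\rangle+e_i$, which is exact.

All values of $g$ share one scan. For each $i$, we compute $\langle V,u_i\rangle$ once in $O(n)$ time, and evaluate the current vectors $H$ in $\sum_gO(n/g)=O(n)$ time. ∎

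A correction may spoil the approximation on patterns already scanned. This does no harm, because those patterns never use it. It is the reason that one deterministic pass suffices and that the error does not depend on $m$.

### 3.2 Rounded Scores and Thresholds

Put $q=\lfloor\log_2T\rfloor+1$. For $t\ge1$, let $n_t$ be the largest power of two dividing $t$, and define

$$t^-=t-n_t,\qquad V_t=\sum_{t^-<s\le t}v_s,\qquad L_t=\{t^-,\dots,t-1\}.$$

The *chain* of $t$ consists of the positive terms of $t,t^-,(t^-)^-,\dots$. It has at most $q$ terms. The intervals $L_b$, for $b$ in this chain, partition $\{0,\dots,t-1\}$. Intervals of equal length are disjoint, so

$$\sum_{t\le T}n_t\le Tq. \tag{3}$$

We work with the integer scores

$$F_0(i)=0,\qquad F_t(i)=F_{t^-}(i)+\lfloor q\langle V_t,u_i\rangle\rfloor, \tag{4}$$

which are not kept in memory. They satisfy

$$qS_t(i)-q\le F_t(i)\le qS_t(i). \tag{5}$$

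Let $\bar F_t=\max_iF_t(i)$, and let $\bar U_t$ be the least multiple of $q$ that is at least $\bar F_t$. In particular, $\bar U_0=0$. Round $t$ proceeds as follows.

1. Build the sketches of $V_t$, and keep those with $g\ge q$.
2. Set the threshold $U=\bar U_{t-1}-3q$.
3. For $i=1,\dots,m$, test whether $F_t(i)\le U$. While the test rejects, increase $U$ by $q$, record the index $i$, and test again.
4. Return the last recorded index as $i_t$.

Suppose for now that the tests are answered correctly. By (5) and $|\bar S_t-\bar S_{t-1}|\le1$, we have $|\bar F_t-\bar F_{t-1}|\le2q$. Hence

$$\bar U_{t-1}-3q<\bar F_t\le\bar U_t\le\bar U_{t-1}+2q .$$

The threshold is therefore raised at least once and at most five times. It ends at $\bar U_t$, which is thus available for the next round. The last recorded index has $F_t(i_t)>\bar U_t-q\ge\bar F_t-q$, and (5) gives

$$S_t(i_t)\ge\bar S_t-2. \tag{6}$$

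Every threshold used in round $t$ lies between $\bar U_t-5q$ and $\bar U_t$, so

$$\bar S_t-6\le U/q\le\bar S_t+1. \tag{7}$$

Let $U_t(i)$ be the threshold at which $i$ is accepted in round $t$, and put $U_0(i)=0$. For each round, we store the initial threshold and the at most five recorded indices. Any past value $U_s(i)$ can then be recovered in constant time.

### 3.3 Testing a Pattern Against Its Past

Fix a pattern $i$ and a test in round $t$ with threshold $U$. Define the integer *slacks*

$$Y_s=U_s(i)-F_s(i)\quad(s<t),\qquad Y_t=U-F_t(i).$$

All past slacks are nonnegative, and $Y_0=0$. Consequently,

$$F_t(i)\le U\iff Y_t\ge\min_{0\le s<t}Y_s. \tag{8}$$

The test goes through the chain of $t$, starting with $b=t$. For each $b$, it *compares* $Y_t$ with the interval $L_b$, that is, it determines the sign of

$$\Delta=Y_t-\min_{s\in L_b}Y_s .$$

It accepts as soon as $\Delta\ge0$, and rejects if the chain is exhausted. By (8), this is correct.

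**Lemma 5.** *Write $n=n_b$. The sign of $\Delta$ can be determined exactly in $O(n)$ space and in time*

$$O\!\left(\min\left\{n,\ q+\frac{nq^3}{1+|\Delta|}\right\}\right).$$

*Proof.* Put $a=b^-$. As $b$ is in the chain of $t$, we have $b\le t<a+2n$. Also, $a$ is a multiple of $2n$. Hence $s^-\ge a$ whenever $a<s\le t$.

*Exact evaluation.* Compute $\langle v_s,u_i\rangle$ for $a<s\le t$, together with their prefix sums. These give every $\langle V_s,u_i\rangle$ in this range, and (4) then gives every $F_s(i)-F_a(i)$. The unknown $F_a(i)$ cancels in $\Delta$. So $\Delta$ can be computed in $O(n)$ time and space.

*Approximate evaluation.* Let $g$ be a power of two with $q\le g\le n$. We estimate $\Delta/q$ with error at most $21gq$, in $O(nq/g)$ time. Put $\sigma_s=U_s(i)/q-S_s(i)$, with $U$ in place of $U_t(i)$ when $s=t$. Both $S_s(i)$ and $\bar S_s$ change by at most one per round. Thus (5) and (7) give

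$$0\le Y_s/q-\sigma_s\le1,\qquad|\sigma_s-\sigma_{s'}|\le2|s-s'|+7. \tag{9}$$

Call the multiples of $g$ in $[a,t]$ *grid times*. If $s>a$ is a grid time, then so is $s^-$, and $n_s\ge g$. The sketch of $V_s$ with accuracy $g$ has therefore been stored. Using these sketches in the recursion

$$S_s(i)-S_a(i)=\big(S_{s^-}(i)-S_a(i)\big)+\langle V_s,u_i\rangle,$$

we estimate $S_s(i)-S_a(i)$ at all grid times, each with error at most $gq$. As in (3), $\sum_{a<s\le t}n_s\le2nq$, so this takes $O(nq/g)$ time.

Let $t'$ be the last grid time. Since $S_a(i)$ cancels, we obtain an estimate $\hat\Delta$ of

$$\sigma_{t'}-\min\{\sigma_s: s\in L_b\text{ is a grid time}\}$$

with error at most $2gq$. We have $t-t'<g$, and each time in $L_b$ is within $g$ of a grid time in $L_b$. By (9),

$$|\hat\Delta-\Delta/q|\le2gq+2(2g+7)+1\le21gq .$$

*Combining the two.* Try $g=n,n/2,\dots$ as long as $g\ge q$. If $|\hat\Delta|>21gq$, stop, because $\Delta$ then has the sign of $\hat\Delta$. If no attempt succeeds, evaluate $\Delta$ exactly. A failed attempt at accuracy $g$ implies

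$$|\Delta|\le42gq^2. \tag{10}$$

The cost bounds of the attempts form a geometric series. Their sum is $O(nq/g)$ for the last $g$ tried, which is $O(n)$. If this $g$ equals $n$, the cost is $O(q)$. Otherwise the attempt at $2g$ failed, and by (10) the cost is $O(nq^3/(1+|\Delta|))$.

The exact evaluation costs $O(n)$. It is reached only if $n<q$, or if an attempt with $g<2q$ failed, in which case $|\Delta|\le84q^3$. Both cases are within the stated bound. ∎

Lemma 5 uses (7) only for the current and earlier thresholds, and these are determined by earlier tests. By induction over the sequence of tests, every test is therefore answered correctly, and (6) holds in every round.

### 3.4 Total Cost

We now complete the proof of Theorem 3.

*Accepting tests.* Each pattern has exactly one accepting test per round, and the slack in that test is the one seen by later rounds. Fix a pattern $i$ and an interval $L_b$, and write $n=n_b$. Consider the rounds $t$ whose accepting test for $i$ reaches the comparison with $L_b$. They all lie in $[b,b+n)$. Such a test has already gone through intervals covering $\{b,\dots,t-1\}$ without accepting, so

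$$Y_t<Y_s\qquad\text{for all }b\le s<t .$$

The values $Y_t$ in these rounds are thus strictly decreasing integers. Since $\min_{s\in L_b}Y_s$ does not depend on $t$, the corresponding values of $\Delta$ are *distinct integers*, and there are at most $n$ of them. By Lemma 5, these comparisons together cost

$$O\Big(nq+nq^3\sum_{j=1}^{n}\frac1j\Big)=O(nq^4).$$

Summing over $b$ with (3), and then over $i$, gives $O(mTq^5)$.

*Rejecting tests.* There are at most $5T$ of them. Each costs $O(T)$, since the interval lengths along a chain sum to at most $T$. The total is $O(T^2)$.

*Sketches.* By Lemma 4, building them takes $\sum_tO(mn_t+n_t^2)=O(mTq+T^2)$ time.

As $T\le m$, the overall time is $O(mTq^5)$. The sketches kept for $V_t$ have $g\ge q$, and so occupy $O(n_t/q)$ words. By (3), they occupy $O(T)$ words in all. The vectors $v_t$, the threshold records, a table of the values $t^-$ and the reusable work arrays also take $O(T)$ words. Finally, Steps 1 and 3 make one pass each. ∎

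## 4. The Cache-Free CVM

We now combine Theorem 3 with the Frank-Wolfe method. The algorithm selects core vectors $z_1,z_2,\dots$, possibly with repetitions, and gives $z_s$ a weight proportional to $s$. Let $T$ be the least power of two with $T\ge2624/\varepsilon$.

1. Normalize the feature vectors, and let $z_1$ be the first of them.
2. For $t=1,\dots,T$, use Theorem 3 to find a pattern $z_{t+1}$ that is nearly furthest from the current center.
3. Among the iterates with $T/2<t\le T$, return the one with the smallest observed duality gap.

### 4.1 Detailed Procedure

#### 4.1.1 Initialization

One pass gives $D^2=\max_i\|\varphi_i-\varphi_1\|^2$. If $D=0$, the problem is trivial. Otherwise put $\psi_i=(\varphi_i-\varphi_1)/D$. Condition (1) is invariant under translation and scaling, so we work with the $\psi_i$. Their inner products take a constant number of kernel evaluations, and now

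$$\|\psi_i\|\le1,\qquad\tfrac12\le r^*\le1 .$$

With $z_1=\psi_1$ and $A_t=t(t+1)/2$, the $t$th iterate has center and radius given by

$$c_t=\frac1{A_t}\sum_{s\le t}s\,z_s,\qquad R_t^2=\frac1{A_t}\sum_{s\le t}s\,\|z_s-c_t\|^2 .$$

Thus $c_{t+1}=(1-\gamma_t)c_t+\gamma_tz_{t+1}$, where $\gamma_t=2/(t+2)$. We write $f_t=\max_i\|\psi_i-c_t\|^2$.

#### 4.1.2 Adding a Nearly Furthest Point

The search error should shrink in proportion to $\gamma_t$. To arrange this, we work in epochs $N=1,2,4,\dots,T$. Epoch $N$ starts a fresh copy of the algorithm of Theorem 3, with $N$ rounds and

$$u_i=\frac1{\sqrt2}\big(\psi_i,\ \|\psi_i\|^2\big),\qquad v_t=\frac t{\sqrt2\,N}\big(-z_t,\ \tfrac12\big).$$

These vectors have norm at most one, and their inner products take constant time. The rounds $t\le N/2$ replay core vectors that are already known, and their answers are ignored. For $N/2<t\le N$, we set $z_{t+1}=\psi_{i_t}$. The scores are

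$$S_t(i)=\frac{A_t}{4N}\left(\|\psi_i-c_t\|^2-\|c_t\|^2\right).$$

An error of 2 in the score is therefore an error of $8N/A_t$ in squared distance. For $t>N/2$, this is at most $32/(t+1)\le24\gamma_t$. Hence, for every $1\le t\le T$,

$$\|z_{t+1}-c_t\|^2\ge f_t-24\gamma_t. \tag{11}$$

#### 4.1.3 Choosing the Output

The observed gap of the $t$th iterate is $\hat G_t=\|z_{t+1}-c_t\|^2-R_t^2$. Let $\tau$ minimize $\hat G_t$ over $T/2<t\le T$. The output $\alpha$ gives weight $s/A_\tau$ to $z_s$ for each $s\le\tau$, with the weights of repeated patterns added together.

### 4.2 Convergence to Approximate Optimality

The following is the standard primal-dual analysis of the Frank-Wolfe method with an inexact search (Clarkson, 2010; Jaggi, 2013), included for completeness. Put

$$h_t=(r^*)^2-R_t^2,\qquad G_t=f_t-R_t^2,$$

so that $0\le h_t\le G_t$. The variance of a mixture satisfies

$$R_{t+1}^2=(1-\gamma_t)R_t^2+\gamma_t(1-\gamma_t)\|z_{t+1}-c_t\|^2. \tag{12}$$

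Using (11) and $\|z_{t+1}-c_t\|^2\le4$, we obtain

$$h_{t+1}\le h_t-\gamma_tG_t+28\gamma_t^2. \tag{13}$$

It follows that $h_t\le112/(t+2)$. Indeed, $h_1\le1$, and by induction and $G_t\ge h_t$,

$$h_{t+1}\le\frac t{t+2}\cdot\frac{112}{t+2}+\frac{112}{(t+2)^2}\le\frac{112}{t+3}.$$

Next, sum (13) over $T/2<t\le T$. In this range, $1/T\le\gamma_t\le4/T$, and so $\sum_t\gamma_t\ge1/2$. Since $h_{T+1}\ge0$,

$$\min_{T/2<t\le T}G_t\le\frac{h_{T/2+1}+28\sum_t\gamma_t^2}{\sum_t\gamma_t}\le\frac{448}T+\frac{112}T=\frac{560}T .$$

By (11), $G_t-96/T\le\hat G_t\le G_t$ in the same range. Therefore

$$G_\tau\le\frac{656}T\le\frac\varepsilon4\le\frac18 .$$

As $f_\tau\ge(r^*)^2\ge1/4$, we have $R_\tau^2\ge1/8$, and thus

$$f_\tau=R_\tau^2+G_\tau\le(1+2\varepsilon)R_\tau^2\le(1+\varepsilon)^2R_\tau^2 .$$

This is (1), so the output is an $\varepsilon$-solution.

### 4.3 Time and Space Complexities

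By Theorem 3, epoch $N$ takes $O(mN\log^5(2N))$ time, $O(N)$ space and $O(N)$ passes. Its space is reused by the next epoch. All epochs together take $O(mT\log^5T)$ time, $O(T)$ space and $O(T)$ passes.

We keep $c_t$ as a weighted list of distinct patterns. Computing $\langle z_{t+1},c_t\rangle$ and updating this list take $O(\min\{m,t\})$ time. The values $\hat G_t$, $\|c_{t+1}\|^2$ and, by (12), $R_{t+1}^2$ then follow in constant time. This adds $O(mT)$ time and $O(T)$ space.

Since $T=O(1/\varepsilon)$ and the output has at most $T$ nonzero entries, Theorem 1 follows. ∎

These bounds are asymptotic. We have not optimized the constants or the power of the logarithm, and we report no experiments. When $m$ numbers fit in memory, the cached method has the better time bound.

## 5. Related Work

The closest earlier results are the CVM and the Frank-Wolfe methods of Yıldırım (2008), Gärtner and Jaggi (2009) and Clarkson (2010). Our outer iteration belongs to this family, and the reduction of the L2-SVM to an MEB problem is due to Tsang et al. (2005). Frandi et al. (2014) compare sampled searches with cached gradient updates in SVM training. The new part of the present paper is the search procedure of Theorem 3. Loosli and Canu (2007) analyze the stopping rule of the CVM and its effect on accuracy. Since Corollary 2 uses the same notion of approximation, their cautions about choosing $\varepsilon$ apply here too.

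Lemma 4 combines two classical ideas. Its first stage is the greedy form of Maurey's sampling argument (Barron, 1993), which is closely related to kernel herding (Chen et al., 2010). Its second stage uses Kaczmarz-type corrections, counted as in the perceptron mistake bound (Novikoff, 1962). Running a mistake-bounded learner in a fixed order, and decoding each example from the mistakes that precede it, is an idea from sample compression (Floyd and Warmuth, 1995). Discrepancy methods also approximate kernel sums with size inversely proportional to the error (Phillips and Tai, 2020; Dwivedi and Mackey, 2024). Those constructions are randomized, and their uniform error bounds depend on the dimension or on the number of query points. The interval system in Section 3.2 is that of the binary indexed tree (Fenwick, 1994).

Faster MEB algorithms are known when the points are given by explicit coordinates (Allen-Zhu et al., 2016). The sublinear methods of Clarkson et al. (2012) extend to certain kernels, but they are randomized and keep a weight for every pattern. In a single pass, Giliberti et al. (2026) show that $2/\sqrt e$ is the limiting approximation factor with small memory, so a ratio close to one requires rereading the data.

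## 6. Lower Bounds

We now show that, for $m\ge1/\varepsilon$, Theorem 1 can be improved by at most its logarithmic factor. Block-structured kernel matrices like the ones below were used for other kernel problems by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). Part (b) is the well-known simplex example (Bădoiu and Clarkson, 2008).

**Proposition 6.** *Let $0<\varepsilon\le1/6$ and $m\ge1/\varepsilon$.*

*(a) Suppose that a randomized algorithm accesses its input only through entries of $\mathbf K$. Suppose also that, for every positive semidefinite $\mathbf K$ with unit diagonal, it returns with probability at least $2/3$ a number $R$ with $R\le r^*\le(1+\varepsilon)R$. Then it reads $\Omega(m/\varepsilon)$ entries in expectation on some such input.*

*(b) For $\mathbf K=\mathbf I$, every $\varepsilon$-solution has at least $1/(3\varepsilon)$ nonzero entries.*

*Proof.* (a) Put $d=\lfloor1/(3\varepsilon)\rfloor\ge2$ and $M=m-d\ge2d$, and let $e_0,\dots,e_d$ be orthonormal. In the first input, $d$ patterns are $e_1,\dots,e_d$. The other $M$ patterns, called *free*, are drawn independently and uniformly from these $d$ vectors. Here $(r^*)^2=1-1/d$. The second input is obtained from the first by replacing a uniformly random pair of free patterns with $e_0$ and $-e_0$. Here $r^*=1$. Since

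$$(1+\varepsilon)^2(1-1/d)\le(1+1/d)(1-1/d)<1,$$

no answer is correct for both. When the algorithm is run on the two inputs with the same random bits, the runs must therefore differ with probability at least $1/3$.

Let $Q$ be the expected number of entries read on the first input. Say that a free pattern $i$ is *hit* if the algorithm reads an off-diagonal entry that involves $i$ and equals one. Fix the random bits and all other patterns. Follow the run in which every off-diagonal entry involving $i$ is answered by zero. Let $\ell$ be the number of distinct vectors with which $i$ is compared in this run, stopping if $\ell$ reaches $d$.

The true run agrees with this one until $i$ is hit. So $i$ is hit with probability $\ell/d$, while the expected number of entries read that involve $i$ is at least

$$\frac{1+\dots+\ell}d+\Big(1-\frac\ell d\Big)\ell\ge\frac\ell2 .$$

Each entry involves at most two patterns. Hence the expected number of hit patterns is at most $4Q/d$.

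The two runs can differ only if the first run hits a replaced pattern, or reads the entry between the two replaced patterns. The replaced pair is independent of the first run, so

$$\frac13\le\frac2M\cdot\frac{4Q}d+\frac{2Q}{M(M-1)}\le\frac{10Q}{dM}.$$

Thus $Q\ge dM/30=\Omega(m/\varepsilon)$.

(b) Let $\alpha$ have $s$ nonzero entries. The claim is clear if $s=m$. Otherwise, an unused pattern has squared distance $1+\|\alpha\|^2\ge1+1/s$ from the center. Since $R(\alpha)\le1$, (1) gives $1+1/s\le(1+\varepsilon)^2\le1+3\varepsilon$. ∎

Adding $\mathbf I/C$ to the kernel matrix increases the squared radius by at most $1/C$. The separation in part (a) is strict, so the same bound holds for the one-class L2-SVM when $C$ is sufficiently large in terms of $\varepsilon$.

## 7. Conclusion

We have shown that the approximation guarantee of the CVM can be obtained deterministically in $O(m\varepsilon^{-1}\log^5(1/\varepsilon))$ time and $O(1/\varepsilon)$ space, given unit-cost kernel evaluations and a read-only training set. The time is linear in $m$ and the space is independent of $m$, as for the CVM. For $m\ge1/\varepsilon$, the time is within a power of $\log(1/\varepsilon)$ of the black-box lower bound, and the space matches the worst-case size of the answer.

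Theorem 3 does not depend on how the vectors $v_t$ are chosen. It can thus replace the cache in any greedy kernel method that adds one bounded vector per step and tolerates a constant error in the accumulated scores. Two questions remain open here. One is whether the logarithmic factor can be removed while the space stays independent of $m$. The other is whether a deterministic algorithm can achieve the same time and space with far fewer than $1/\varepsilon$ passes.
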